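# Fixed-domain limit laws of composite likelihood estimators for Gaussian fields on a grid, and the effect of estimating the spatial scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the composite likelihood estimator built from a fixed set of neighbors, for a stationary Gaussian field observed at the $N=n^d$ points of a regular grid of $[0,1]^d$. The covariance has a singularity $|t|^s$ at the origin, with $s$ known. For $d=1$ and $s<3/2$, Bachoc and Lagnoux found that the microergodic parameter is estimated at rate $n^{\min(s,1/2)}$. We obtain expansions of the error, uniform over compact sets of scales, in every dimension and for every $s\notin2\mathbb N$, provided that the neighbors determine the polynomials of degree below $s/2$. They give the limit law for a fixed scale and, under explicit non-degeneracy conditions, for an estimated scale. We then prove that, in the joint estimation problem on the line with $s<1/2$, the slow rate $n^s$ is caused by the constraint on the scale. If the admissible interval grows to $(0,\infty)$, with upper end $o(n)$, the estimator is asymptotically Gaussian at rate $\sqrt N$, whereas the estimator that uses the true scale is not. The same central limit theorem holds for Matérn fields in dimensions two and three with symmetric neighborhoods, for all but finitely many $s\in(0,2)$.

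**Keywords:** Gaussian field, composite likelihood, Vecchia approximation, microergodicity, second Wiener chaos, fixed-domain asymptotics.

## 1 Introduction

When a Gaussian field is sampled more and more densely in a bounded region, only some functions of its covariance parameters can be recovered [14]. For the Matérn model in dimension $d\le3$, with variance $\sigma^2$, scale $\alpha$ and known smoothness $\nu=s/2$, the recoverable, or microergodic, parameter is $\theta=\sigma^2\alpha^s$ [20]. With $N$ observations, its maximum likelihood estimator is asymptotically Gaussian at rate $\sqrt N$, and the limit is the same whether $\alpha$ is fixed or estimated [13, 19]. A general efficiency theory is developed in [6].

The likelihood has cubic cost. It is therefore often replaced by the product of the conditional densities of each observation given a few neighbors [15, 17], whose maximizer is the composite likelihood estimator (CLE). Neighborhoods that grow with $N$ are considered in [12, 21]. For neighborhoods of fixed size, the exponential covariance on the line is treated in [1, 3].

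The most general result that we know for fixed neighborhoods is that of Bachoc and Lagnoux [2, Theorems 3.3 and 4.1]. It concerns $d=1$ and $0<s<3/2$, with $\alpha$ in a compact set. For $s\geq1/2$, the error is $O_{\mathbb P}(n^{-1/2})$, and no limit law is given. For $s<1/2$, the error is $n^{-s}$ times a non-Gaussian variable. This variable involves the estimated scale $\hat\alpha$, whose behavior is left open, and a constant that is proved to be non-zero only for one-sided neighborhoods. Differentiable processes and higher dimensions are listed there as open problems.

We extend and sharpen this theorem. We work on a regular grid, with $s\notin2\mathbb N$ and enough neighbors to determine polynomials of degree below $s/2$. Our regularity conditions hold for the Matérn family.

First, we expand the error in every dimension (Theorem 3.1). The rate depends on two computable vectors $\kappa$ and $\mu$. If both are non-zero, the relevant exponent is $\rho=\operatorname{dist}(s,2\mathbb Z)$. For $\rho>d/2$ the limit is Gaussian at rate $\sqrt N$. For $\rho<d/2$ and a fixed scale, it is non-Gaussian at rate $n^\rho$. We also prove the non-vanishing condition of [2] for all neighborhoods.

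Second, under non-degeneracy conditions, we identify the random limit of $\hat\alpha$ on a compact interval, and hence the limit law of the joint estimator (Theorem 4.1 and Proposition 4.4). For the Matérn model on the line, these conditions hold whenever they are needed.

Third, we show that estimating the scale can remove the slow term (Theorem 4.2). For $d=1$ and $s<1/2$, the leading term of [2] vanishes in the limit unless the constraint on $\alpha$ is active. When the constraint is relaxed, the rate improves from $n^s$ to $n^{1/2}$ and the limit is Gaussian. Thus it is better to estimate the scale than to know it. If $\kappa\ne0$, the same central limit theorem holds for $d=1$ and $2<s<3$, and for $d=2,3$ and $s<2$ with symmetric neighborhoods. On the line, this cancellation fails for $s>4$.

Some related observations have been made before. A finite-sample benefit of estimating the scale is reported in [13] for the full likelihood. The parameter set decides the consistency of pairwise likelihood in [1]. A non-Gaussian term is removed by an explicit compensator in [16].

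Several of our tools are standard. The convergence of kriging weights to those of polyharmonic splines is known as the flat limit [4], and we need its first correction. The Gaussian, logarithmic and non-central regimes for the quadratic variation of one fixed filter are classical [7, 9, 10, 11], and we prove the joint versions that we use. The main new step is an exact identity, derived from the score equation for $\alpha$, which eliminates the slow term at all orders at once.

Section 2 describes the model. Section 3 treats a fixed scale and Section 4 an estimated scale. Section 5 contains examples and Section 6 concludes. The proofs are in the appendix.

## 2 Setting and notation

Let $Y$ be a centered stationary Gaussian field on $\mathbb R^d$ with covariance $\sigma_0^2k(\alpha_0\,\cdot)$, where $k$ is a known correlation function. Put $D=[0,1]^d$ and $h=1/n$. We observe $y_i=Y(hi)$ for $i\in\{1,\dots,n\}^d$.

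Fix a finite set $S\subset\mathbb Z^d\setminus\{0\}$. Let $T=S\cup\{0\}$ and $I_n=\{i: i+T\subset\{1,\dots,n\}^d\}$. The CLE is
$$
(\hat\sigma^2,\hat\alpha)\in\operatorname*{argmax}_{\sigma^2>0,\ \alpha\in A}\ \sum_{i\in I_n}\log f_{\sigma^2,\alpha}\big(y_i\mid y_{i+t},\,t\in S\big),\tag{1}
$$
where $f_{\sigma^2,\alpha}$ is the conditional density under the covariance $\sigma^2k(\alpha\,\cdot)$. Unless stated otherwise, $A$ is a compact interval of $(0,\infty)$, which need not contain $\alpha_0$. In [2], $S=\{-K,\dots,L\}\setminus\{0\}$.

Write $s=2p+\delta$, with $p\ge0$ an integer and $0<\delta<2$. Let $g(t)=(-1)^{p+1}|t|^s$.

**Condition 2.1.** *The function $r=k-g$ is of class $C^{2p+2}$ on $\mathbb R^d$. No non-zero polynomial of degree at most $p$ vanishes on $S$.*

**Condition 2.2.** *The function $k$ has a spectral density bounded below by $c(1+|\omega|)^{-q}$ for some $c,q>0$.*

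**Condition 2.3.** *Let $r^\circ$ be the Taylor polynomial of $r$ of degree $2p+2$ at $0$. Away from $0$, $r$ is of class $C^{2p+4}$, and $|\partial^\beta(r-r^\circ)(t)|\le C|t|^{s+2-|\beta|}$ for $|\beta|\le2p+4$ on bounded sets.*

**Throughout, Condition 2.1 is assumed, and so is Condition 2.2 when $s>2$.** Any other use of these conditions is stated. For $d=1$, the requirement on $S$ is $|S|>p$. For $d=1$ and $s<3/2$, the requirement on $k$ is that of [2, Condition 3.1], with $r''$ continuous.

Let $\theta_0=\sigma_0^2\alpha_0^s$ and $X=Y/\sqrt{\theta_0}$. We write $\mathbb E_\alpha$ for the expectation when $X$ has covariance
$$\alpha^{-s}k(\alpha\,\cdot)=g+r_\alpha,\qquad r_\alpha=\alpha^{-s}r(\alpha\,\cdot),$$
so that $\mathbb E=\mathbb E_{\alpha_0}$. We take a version of $X$ with $C^p$ paths. Let $J=(\partial^\beta X)_{|\beta|\le p}$ and $\Lambda_\alpha=\mathbb E_\alpha[J(0)J(0)^\top]$. This matrix is invertible under our assumptions.

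## 3 Estimation of the variance for a fixed scale

### 3.1 The limiting filter and the limiting variables

A filter is a vector $b\in\mathbb R^T$. Its moments are $m_\beta(b)=\sum_tb_tt^\beta/\beta!$, and it has order $q$ if they vanish for $|\beta|<q$. Let $V$ be the space of filters of order $p+1$, and let $V_0=\{b\in V:b_0=0\}$. By Condition 2.1, we can fix filters $e_\beta$ supported in $S$ with $m_{\beta'}(e_\beta)=\mathbb 1_{\beta=\beta'}$ for $|\beta|,|\beta'|\le p$.

The form $G(b,b')=\sum_{t,t'}b_tb'_{t'}g(t-t')$ is positive definite on $V$ [18, Chapter 8]. Let $a$ minimize $G(a,a)$ over $a\in V$ with $a_0=1$. Then $G(a,\cdot)=0$ on $V_0$. Define
$$
v=G(a,a),\qquad \kappa=\big(\mathbb 1_{|\beta|=p}\,G(a,e_\beta)\big)_{|\beta|\le p},\qquad \mu=(m_\beta(a))_{|\beta|=p+1}.
$$
If $d=1$ or $p=0$, we identify $\kappa$ with its only entry of degree $p$. Set
$$
\rho_1=\begin{cases}\delta&\text{if }\kappa\ne0,\\ \infty&\text{otherwise,}\end{cases}\qquad
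\rho_2=\begin{cases}\infty&\text{if }\mu=0\text{ and Condition 2.3 holds,}\\ 2-\delta&\text{otherwise,}\end{cases}
$$
and $\rho=\min(\rho_1,\rho_2)$. If both are infinite, we put $\rho=7/4$ instead. Any number in $(3/2,2)$ would do.

Let $L,L'$ be differential operators with constant coefficients. Assume that their orders are at most $p$, or at most $p+1$ if $2-\delta<d/2$. Fix an orthonormal basis $(\varphi_l)$ of $L^2(D)$ in $C_c^\infty((0,1)^d)$. With $\langle LX,\varphi\rangle=\int XL^*\varphi$, put
$$
[LX,L'X]=\sum_l\Big(\langle LX,\varphi_l\rangle\langle L'X,\varphi_l\rangle-\mathbb E\big[\langle LX,\varphi_l\rangle\langle L'X,\varphi_l\rangle\big]\Big).
$$
The series converges in $L^2$ because the covariance kernels are square integrable on $D^2$. For orders at most $p$, it is the centered version of $\int_DLX\,L'X$. For order $p+1$, it is a variable of Rosenblatt type.

For $b,b'\in V$, let
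$$
M_b=\sum_{|\beta|=p+1}m_\beta(b)\partial^\beta,\qquad W_\alpha(b,b')=(-1)^{p+1}M_bM_{b'}r_\alpha(0),\qquad \ell_\alpha(b)=\big((-1)^{|\beta|}M_b\partial^\beta r_\alpha(0)\big)_{|\beta|\le p}.
$$
The quantities that contribute at order $h^\rho$ are
$$
M=\mathbb 1_{\rho=\rho_2}M_a,\quad \omega_\alpha=\mathbb 1_{\rho=\rho_2}W_\alpha(a,a),\quad c_\alpha=\mathbb 1_{\rho=\rho_1}\kappa+\mathbb 1_{\rho=\rho_2}\ell_\alpha(a),\quad \xi_\alpha=-\Lambda_\alpha^{-1}c_\alpha .
$$
When $\rho<\rho_2$ or $\rho<d/2$, define
$$
\Phi(\alpha)=\int_D(\xi_\alpha^\top J)^2+2\xi_\alpha^\top\big(c_{\alpha_0}+[MX,J]\big),\tag{2}
$$
$$
F(\alpha)=[MX,MX]+\Phi(\alpha)+\xi_\alpha^\top\Lambda_\alpha\xi_\alpha+\omega_{\alpha_0}-\omega_\alpha.\tag{3}
$$
Finally, with $\gamma(j)=\sum_{t,t'}a_ta_{t'}g(j+t-t')$, let
$$
\varsigma^2=\frac2{v^2}\sum_{j\in\mathbb Z^d}\gamma(j)^2,\qquad \varsigma_*^2=\frac2{v^2}\int_{|t|=1}\big(M_a^2|t|^s\big)^2 .
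$$
For $d=1$, surface integrals are sums over two points.

### 3.2 Main results

Let $\hat\sigma^2(\alpha)$ be the maximizer in (1) for a given $\alpha$, and let
$$\mathcal E_n(\alpha)=\hat\sigma^2(\alpha)\alpha^s/\theta_0-1 .$$
The variables $\mathcal G_n$ and $\mathcal G_n^*$ below are defined in Lemma A.3 and do not depend on $\alpha$. Wherever they appear, they converge in distribution to $\mathcal N(0,\varsigma^2)$ and $\mathcal N(0,\varsigma_*^2)$ respectively. For $\mathcal G_n$, the convergence is joint with $X$ and the limit is independent of $X$.

**Theorem 3.1.** *The following expansions hold uniformly in $\alpha\in A$.*

*(i) If $\rho>d/2$, then $n^{d/2}\mathcal E_n(\alpha)=\mathcal G_n+o_{\mathbb P}(1)$.*

*(ii) If $\rho=d/2<\rho_2$, then $n^{d/2}\mathcal E_n(\alpha)=\mathcal G_n+F(\alpha)/v+o_{\mathbb P}(1)$.*

*(iii) If $\rho=\rho_2=d/2$, then $(n^d/\log n)^{1/2}\mathcal E_n(\alpha)=\mathcal G^*_n+o_{\mathbb P}(1)$, and $\varsigma_*>0$ if $\mu\ne0$.*

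*(iv) If $\rho<d/2$, then $n^\rho\mathcal E_n(\alpha)=F(\alpha)/v+o_{\mathbb P}(1)$.*

*In (ii) and (iv), if $M\neq0$ or $c_1\ne0$, then $F(\alpha)$ is neither constant nor Gaussian.*

For $d=1$ and $s<1/2$, we have $F(\alpha)=\kappa^2\alpha^s(\alpha^s\int_0^1X^2-1)$. This is expansion (15) of [2], and Condition 3.2 of [2] says that $\kappa\neq0$. Part (i) of the next result proves that condition.

**Proposition 3.2.**

*(i) If $d=1$ and $0<s<1$, then $\kappa<0$ for every $S$.*

*(ii) For every $d$ and $S$, we have $\kappa\ne0$ for all but finitely many $s\in(0,2)$.*

*(iii) If $S=-S$, then $\mu=0$ for even $p$ and $\kappa=0$ for odd $p$.*

*(iv) If $d=1$ and $S=\{-K,\dots,-1\}$ with $K>p$, then $\mu\ne0$. If $K=p+1$, then also $\kappa=-v/2$.*

### 3.3 The Matérn family

Let $\nu\notin\mathbb N$ and $s=2\nu$. After a fixed rescaling of $t$, the series expansion of the Bessel function gives the Matérn correlation in the form $f_1(|t|^2)+g(t)f_2(|t|^2)$, with $f_1,f_2$ entire and $f_2(0)=1$; see [2, (13)]. Its spectral density is proportional to $(c+|\omega|^2)^{-\nu-d/2}$. Hence it meets all the requirements on $k$ in Conditions 2.1 to 2.3. For $d=1$ and $s<2$, the same expansion gives $r''(0)>0$.

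## 4 Joint estimation of the variance and the scale

Let $\hat\theta=\hat\sigma^2\hat\alpha^s$, so that $\hat\theta/\theta_0-1=\mathcal E_n(\hat\alpha)$. In regimes (i) and (iii), Theorem 3.1 already gives the limit law. In the other two regimes we need the limit of $\hat\alpha$.

Suppose that $\rho=\rho_1<\rho_2$. We call the model *homogeneous* if all entries of $\xi_1$ of degree less than $p$ vanish. In that case, put
$$
\tilde\alpha=\Big(\kappa^\top\Lambda_1^{-1}\kappa\Big/\int_D(\xi_1^\top J)^2\Big)^{1/\delta}.
$$
For $s<2$, this reads $\tilde\alpha^s=\theta_0/\int_DY^2$.

**Theorem 4.1.** *Consider regime (ii) or (iv), and assume that $c_1\neq0$. Almost surely, $\Phi$ has a unique minimizer $\alpha^*$ in $A$. We have $\hat\alpha\to\alpha^*$ in probability, and*
$$
n^\rho\big(\hat\theta/\theta_0-1\big)=\mathbb 1_{\rho=d/2}\,\mathcal G_n+F(\alpha^*)/v+o_{\mathbb P}(1).\tag{4}
$$

*(i) If $\rho<\rho_2$ and the model is homogeneous, then $\alpha^*$ is the point of $A$ closest to $\tilde\alpha$, and $F(\alpha^*)=0$ exactly when $\tilde\alpha\in A$.*

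*(ii) If $\rho<\rho_2$ and the model is not homogeneous, then $F(\alpha^*)\ne0$ almost surely.*

*(iii) If $\rho=\rho_2$, $\mu\ne0$ and Condition 2.2 holds, then $F(\alpha^*)\ne0$ almost surely.*

*When $\rho<\rho_2$, the model is homogeneous if $s<4$, and it is not homogeneous if $d=1$ and $s>4$.*

In case (i), expansion (4) does not give the rate when $\rho<d/2$ and $\tilde\alpha\in A$. The next theorem, our main result, addresses this. For $p=0$, let
$$B=\int_{\partial D}X^2\,\mu\cdot\mathbf n,$$
where $\mathbf n$ is the outer normal.

**Theorem 4.2.** *In (1), let $A=[\underline\alpha_n,\overline\alpha_n]$ with $0<\underline\alpha_n\to0$, $\overline\alpha_n\to\infty$ and $\overline\alpha_n=o(n)$. Assume that $\kappa\neq0$ and that one of the following holds:*

*(a) $d=1$ and $s\in(0,1)\cup(2,3)$;*

*(b) $d\in\{2,3\}$, $0<s<2$, $S=-S$, and Condition 2.3 holds;*

*(c) $d\ge2$ and $0<s<1$.*

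*Then $\hat\alpha\to\tilde\alpha$ in probability. In cases (a) and (b),*
$$
n^{d/2}\big(\hat\theta/\theta_0-1\big)=\mathcal G_n+o_{\mathbb P}(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\varsigma^2).\tag{5}
$$
*In case (c),*
$$
n\big(\hat\theta/\theta_0-1\big)=\mathbb 1_{d=2}\,\mathcal G_n-\frac{\kappa B}{2v\int_DX^2}+o_{\mathbb P}(1).\tag{6}
$$
*For a fixed compact interval $A$, the same expansions hold on the event that $\tilde\alpha$ is interior to $A$.*

For $d=1$ and $s<1$, the assumption $\kappa\ne0$ is automatic. For the Matérn model, the constraint on $\alpha$ can then be dropped.

**Corollary 4.3.** *Let $d=1$, let $k$ be a Matérn correlation with $0<s<1$, and let $A=(0,\infty)$. For every non-empty $S$, the CLE exists with probability tending to one and satisfies (5).*

Theorem 4.1 does not cover $1<s<2$ with $\mu\ne0$, because $c_1=0$ there. The scale is then selected by smaller terms. Define $w\in V_0$ by $G(w,b)=-W_1(a,b)$ for all $b\in V_0$, and put
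$$
\Psi_1(\alpha)=-\kappa B\alpha^s,\qquad \Psi_2(\alpha)=G(w,w)\big(\alpha^{4-2s}-2(\alpha\alpha_0)^{2-s}\big)+2\alpha^{2-s}[M_aX,M_wX].
$$

**Proposition 4.4.** *Assume that $1<s<2$, $2-s<d/2$, $\mu\ne0$, and that Condition 2.2 holds. If $s<3/2$ or $|S|=1$, assume $\kappa\ne0$ and let $\Psi=\Psi_1$. Otherwise, assume $w\ne0$ and let $\Psi=\Psi_2+\mathbb 1_{s=3/2}\Psi_1$. Then $\Psi$ has almost surely a unique minimizer $\alpha^*$ in $A$, $\hat\alpha\to\alpha^*$ in probability, and (4) holds.*

## 5 Examples

**The Matérn model on the line.** Our results give the limit law of $\hat\theta$ for every $\nu\notin\mathbb N$, every $S$ with $|S|>p$ and every compact interval $A$. Indeed, in regimes (ii) and (iv) there are three possibilities.

- If $\rho=\rho_1$, then $c_1=\kappa\ne0$.
- If $\rho=\rho_2$ and $p\ge1$, the entry of $c_1$ of degree $p-1$ is $\pm\mu\,r^{(2p)}(0)\neq0$.
- If $\rho=\rho_2$ and $p=0$, then $3/2<s<2$ and Proposition 4.4 applies. For $S=\{t\}$ we have $\kappa=-|t|^s$. For $|S|\ge2$ we have $w\ne0$, because $r''(0)\ne0$.

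In the last case, let $|S|\ge2$ and $\zeta=\alpha_0^{2-s}-[X',X']/r''(0)$. Let $\zeta_A$ be the point of $\{\alpha^{2-s}:\alpha\in A\}$ closest to $\zeta$. Since $G(w,w)=\mu\,m_1(w)r''(0)$, we obtain
$$
n^{2-s}\big(\hat\theta/\theta_0-1\big)\xrightarrow{\ \mathbb P\ }\mu^2r''(0)(\zeta_A-\zeta)/v .
$$

**The exponential model in dimensions two and three.** Let $k(t)=e^{-|t|}$, and let $S$ consist of the $2d$ nearest neighbors. Then $\mu=0$, $\kappa=(d-1)(\sqrt2-1)/d$ and $\rho=1$. With the true scale, the limit is non-Gaussian for $d=2$, and the rate is only $N^{1/3}$ for $d=3$. With the scale estimated as in Theorem 4.2, the limit is Gaussian at rate $N^{1/2}$ in both dimensions.

## 6 Concluding remarks

For the full Matérn likelihood with $d\le3$, the treatment of the scale has no effect on the limit law of $\hat\theta$. For composite likelihood it can change the rate. In the cases of Theorem 4.2, the slow term is avoided by optimizing the scale over a wide interval.

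We have not treated even values of $s$ or irregular designs. For $d\ge2$, the limit of $\hat\alpha$ is not identified in the degenerate cases excluded from Theorem 4.1 and Proposition 4.4. Also for $d\geq2$, when the right-hand side of (4) vanishes and Theorem 4.2 does not apply, we only show that the error is $o_{\mathbb P}(n^{-\rho})$.

## A Proofs

The letter $C$ denotes a constant that may change, and $\langle j\rangle=1+|j|$. Put
$$
X_i(b)=\sum_tb_tX(h(i+t)),\qquad U_i(b)=h^{-s/2}X_i(b),\qquad u_i=U_i(a),\qquad J^h_{i,\beta}=h^{-|\beta|}X_i(e_\beta).
$$
For arrays $H,H'$ indexed by $I_n$, we write $\overline{HH'}$ for the average of $H_iH'_i$, and $\{HH'\}=\overline{HH'}-\mathbb E\,\overline{HH'}$. Let $Z_n=\{u^2\}$. Let $\tau(\lambda)=h^{\min(\lambda,d/2)}$ for $\lambda\ne d/2$, and $\tau(d/2)=h^{d/2}\sqrt{\log n}$.

### A.1 Filtered observations

**Lemma A.1.** *For $b,b'\in V$, as the real number $h$ tends to $0$, the following expansions hold in $C^1(A)$ as functions of $\alpha$:*
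$$
\mathbb E_\alpha[U(b)U(b')]=G(b,b')+h^{2-\delta}W_\alpha(b,b')+o(h^{2-\delta}),\tag{7}
$$
$$
\mathbb E_\alpha[U(b)J^h_\beta]=h^{s/2-|\beta|}G(b,e_\beta)+h^{1-\delta/2}\ell_{\alpha,\beta}(b)+O(h^{2-\delta/2}),\tag{8}
$$
$$
\mathbb E_\alpha[J^h_\beta J^h_{\beta'}]=\Lambda_{\alpha,\beta\beta'}+O\big(h^{s-|\beta|-|\beta'|}+h\big).\tag{9}
$$
*Under Condition 2.3, the remainder in (7) is $O(h^2)$. Moreover, $\ell_{\alpha,\beta}(b)=0$ for $|\beta|=p$.*

*Proof.* For arbitrary filters,
$$\mathbb E_\alpha[X_i(b)X_i(b')]=h^sG(b,b')+\sum_{t,t'}b_tb'_{t'}r_\alpha(h(t-t')).$$
The Taylor polynomial of $r_\alpha$ contributes
$$
\sum_{|\beta|+|\beta'|\le2p+2}h^{|\beta|+|\beta'|}m_\beta(b)m_{\beta'}(b')(-1)^{|\beta'|}\partial^{\beta+\beta'}r_\alpha(0).
$$
Both $(r-r^\circ)(t)$ and $t\cdot\nabla(r-r^\circ)(t)$ are $o(|t|^{2p+2})$, and they are $O(|t|^{s+2})$ under Condition 2.3. The remainder is therefore $o(h^{2p+2})$, respectively $O(h^{s+2})$, in $C^1(A)$. Inserting the moments of the filters gives (7) to (9). The last claim holds because $r$ is even. ∎

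Consider a filter $b$ of order $q\le p+1$, or $q\le p+2$ under Condition 2.3. With $\lambda=(q-s/2)_+$, we say that the array $h^{\lambda-q}X_i(b)$ has *index* $\lambda$. Thus $J^h_\beta$ has index $0$, and $U(b)$ has index $1-\delta/2$ for $b\in V$. The array $u$ has index $\lambda_u=\rho_2/2$ if $\rho_2<\infty$, and $\lambda_u=2-\delta/2$ otherwise. In particular,
$$
\lambda_u\ge\rho/2,\quad\text{with strict inequality if }\rho<\rho_2.\tag{10}
$$

**Lemma A.2.** *If $H,H'$ have indices $\lambda,\lambda'$, then*
$$|\operatorname{Cov}(H_i,H'_j)|\le C\langle i-j\rangle^{-\lambda-\lambda'}\qquad\text{and}\qquad\{HH'\}=O_{\mathbb P}(\tau(\lambda+\lambda')).$$

*Proof.* Let $m=q+q'$. The covariance of $X_i(b)$ and $X_j(b')$ is a filter of order $m$ and step $h$, applied to $g+r_{\alpha_0}$ at $h(i-j)$. We use Taylor's formula for large $|i-j|$ and a direct bound otherwise.

The function $g$ contributes $O(h^s\langle i-j\rangle^{s-m})$. If $m\le2p+2$, then $r_{\alpha_0}$ contributes $O(h^m)$. If $m>2p+2$, the filter annihilates the Taylor polynomial, and Condition 2.3 gives $O(h^{s+2}\langle i-j\rangle^{s+2-m})$. Since $h\langle i-j\rangle\le C$ and $s-m\ge-\lambda-\lambda'$,
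$$
|\operatorname{Cov}(H_i,H_j')|\le Ch^{\lambda+\lambda'}\max\big(1,(h\langle i-j\rangle)^{s-m}\big)\le C\langle i-j\rangle^{-\lambda-\lambda'}.
$$
By the Gaussian fourth moment formula, the variance of $\overline{HH'}$ is at most
$$Ch^d\sum_{|j|\le Cn}\langle j\rangle^{-2\lambda-2\lambda'}\le C\tau(\lambda+\lambda')^2.\qquad∎$$

**Lemma A.3.** *Let $\mathcal G_n=n^{d/2}Z_n/v$ and $\mathcal G_n^*=\mathcal G_n/\sqrt{\log n}$. If $d\le3$ and $\rho_2>d/2$, then $\mathcal G_n$ converges, jointly with $X$, to a $\mathcal N(0,\varsigma^2)$ variable independent of $X$. If $\rho_2=d/2$, then $\mathcal G_n^*$ converges to $\mathcal N(0,\varsigma_*^2)$.*

*Proof.* Let $\Sigma_n$ be the covariance matrix of $(u_i)$. Its entries are $\gamma(i-j)+O(h^{2-\delta})$, and they are bounded by $C\langle i-j\rangle^{-2\lambda_u}$.

In the first case $4\lambda_u>d$, so $\operatorname{Var}\mathcal G_n\to\varsigma^2$ by dominated convergence. Row sums give the operator norm bound $\|\Sigma_n\|\le C(n^{d-2\lambda_u}+\log n)=o(n^{d/2})$.

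In the second case, $\gamma(j)=(M_a^2|\cdot|^s)(j)+O(|j|^{-d/2-1})$, and the leading term is homogeneous of degree $-d/2$. The lag $j$ occurs $|I_n|(1-O(|j|/n))$ times. Summing in polar coordinates gives $\operatorname{Var}\mathcal G_n^*\to\varsigma_*^2$. Here $\|\Sigma_n\|=O(n^{d/2})$.

Now $|I_n|Z_n$ is a sum of independent centered $\chi^2_1$ variables, weighted by the eigenvalues of $\Sigma_n$. Lyapunov's theorem gives both limits.

For the independence, let $u'$ be the conditional expectation of the vector $u$ given finitely many fixed values of $X$, and let $u''=u-u'$. Both covariance matrices are bounded by $\Sigma_n$, and that of $u'$ has bounded rank. Hence $\mathbb E\big||u|^2-|u''|^2\big|\le C\|\Sigma_n\|$. So $\mathcal G_n$ differs by $o_{\mathbb P}(1)$ from a variable independent of these values, which suffices. ∎

**Lemma A.4.** *If $2-\delta<d/2$ and $b,b'\in V$, then in $L^2$,*
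$$
h^{\delta-2}\{U(b)U(b')\}\to[M_bX,M_{b'}X],\qquad h^{\delta/2-1}\{U(b)J^h\}\to[M_bX,J].
$$

*Proof.* Fix a vector $\xi$, and let $L=M_b+\sum_\beta\xi_\beta\partial^\beta$. Let $f_n$ equal $h^{-p-1}X_i(b)+\xi^\top J_i^h$ on the cell $hi+(-h,0]^d$ for $i\in I_n$, and $0$ elsewhere. By polarization, it suffices to show that $\|f_n\|^2-\mathbb E\|f_n\|^2\to[LX,LX]$, where the norm is that of $L^2(D)$.

The covariance kernel $K_n$ of $f_n$ converges almost everywhere, since $k$ is $C^{2p+2}$ away from $0$. It is bounded by $C|x-y|^{\delta-2}$, by Lemma A.2. Hence it converges in Hilbert–Schmidt norm.

Let $\Pi_m$ be the projection onto the span of $\varphi_1,\dots,\varphi_m$. Then
$$\operatorname{Var}\|(1-\Pi_m)f_n\|^2=2\|(1-\Pi_m)K_n(1-\Pi_m)\|_{HS}^2,$$
which tends to $0$ as $m\to\infty$, uniformly in $n$. For fixed $l$, summation by parts shows that the Gaussian variable $\langle f_n,\varphi_l\rangle$ tends to $\langle LX,\varphi_l\rangle$ in $L^2$, hence in $L^4$. Let $n\to\infty$ and then $m\to\infty$. ∎

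**Lemma A.5.** *Let $p=0$, and suppose that $d\ge2$ or $s>1/2$. Then $\{uJ_0^h\}=h^{1-s/2}(B/2+o_{\mathbb P}(1))$.*

*Proof.* Write $X_j=X(hj)$. Since $\sum_ta_t=0$, for $t'\in S$,
$$
2X_i(a)X_{i+t'}=\sum_ta_t\big(X_{i+t}^2-X_i^2\big)-\sum_ta_t(X_{i+t}-X_{i+t'})^2 .
$$
The first sum is centered, and its average over the box $I_n$ telescopes to a sum over boundary layers. By continuity of $X$, this average is $hB+o(h)$ almost surely. By Lemma A.2, the centered average of the second sum is $O_{\mathbb P}(h^s\tau(2-s))=o_{\mathbb P}(h)$. We conclude by summing against $e_0$, whose coefficients add up to one. ∎

### A.2 Proof of Theorem 3.1

Let $(w_l)$ be a $G$-orthonormal basis of $V_0$. Put $\mathbf U_i=(U_i(w_l))_l$ and $R_i=(\mathbf U_i,J_i^h)$. The $w_l$ and the $e_\beta$ form a basis of $\mathbb R^S$. Hence the kriging residual of $X$ under $\alpha$, divided by $h^{s/2}$, is
$$
\varepsilon_i(\alpha)=u_i+z_\alpha^\top R_i,\qquad z_\alpha=(z^U_\alpha,x_\alpha)=-\mathbb E_\alpha[RR^\top]^{-1}\mathbb E_\alpha[uR].
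$$
Let $v_\alpha=\mathbb E_\alpha[\varepsilon(\alpha)^2]$. Maximizing (1) over $\sigma^2$ gives $1+\mathcal E_n(\alpha)=\overline{\varepsilon(\alpha)^2}/v_\alpha$. The profiled criterion is $-\frac12|I_n|\log\overline{\varepsilon(\alpha)^2}$, up to a constant. Therefore $\hat\alpha$ minimizes
$$
\Delta_n(\alpha)=\overline{\varepsilon(\alpha)^2}-\overline{u^2}=z_\alpha^\top\overline{RR^\top}z_\alpha+2z_\alpha^\top\overline{uR}.\tag{11}
$$

Recall that $\rho<2$ and that $G(a,\cdot)=0$ on $V_0$. Lemma A.1 gives, in $C^1(A)$,
$$\mathbb E_\alpha[RR^\top]\to\operatorname{diag}(I,\Lambda_\alpha),\qquad h^{-\rho/2}\mathbb E_\alpha[uR]\to(0,c_\alpha).$$
Thus
$$
h^{-\rho/2}z_\alpha\to(0,\xi_\alpha)\quad\text{in }C^1(A).\tag{12}
$$
Also $\mathbb E_\alpha[u^2]=v+h^\rho(\omega_\alpha+o(1))$ and $v_\alpha=\mathbb E_\alpha[u^2]-z_\alpha^\top\mathbb E_\alpha[RR^\top]z_\alpha$. Hence, uniformly on $A$, $v_\alpha\to v$ and
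$$
v_\alpha\mathcal E_n(\alpha)=Z_n+\Delta_n(\alpha)+h^\rho\big(\xi_\alpha^\top\Lambda_\alpha\xi_\alpha+\omega_{\alpha_0}-\omega_\alpha+o(1)\big).\tag{13}
$$

By Lemmas A.1 and A.2, and since the paths are $C^p$,
$$
\overline{RR^\top}\xrightarrow{\ \mathbb P\ }\operatorname{diag}\Big(I,\int_DJJ^\top\Big).\tag{14}
$$
By (10) and Lemma A.2, $\{uR\}=O_{\mathbb P}(\tau(\rho/2))$. Therefore
$$\sup_A|\Delta_n|=O_{\mathbb P}\big(h^\rho+h^{\rho/2}\tau(\rho/2)\big).$$
This is $o_{\mathbb P}(h^{d/2})$ if $\rho>d/2$, and $O_{\mathbb P}(h^{d/2})$ if $\rho=d/2$. Together with (13) and Lemma A.3, it proves (i) and (iii).

Now suppose that $\rho<\min(\rho_2,d)$ or that $\rho=\rho_2<d/2$. In both cases, $\{u\mathbf U\}=o_{\mathbb P}(h^{\rho/2})$ by Lemma A.2. In the first case, the same holds for $\{uJ^h\}$ by (10). In the second case, Lemma A.4 applies to $\{uJ^h\}$. Consequently,
$$
h^{-\rho/2}\,\overline{uR}\xrightarrow{\ \mathbb P\ }\big(0,\ c_{\alpha_0}+[MX,J]\big),\qquad \sup_A\big|h^{-\rho}\Delta_n-\Phi\big|\xrightarrow{\ \mathbb P\ }0.\tag{15}
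$$
With (13), this proves (ii). In regime (iv), $h^{-\rho}Z_n\to[MX,MX]$ in probability, by Lemma A.4 if $\rho=\rho_2$ and by Lemma A.2 otherwise. This proves (iv).

It remains to check non-degeneracy. Away from $0$, the Fourier transform of $|t|^s$ is a non-zero multiple of $|\omega|^{-s-d}$. If $\mu\ne0$ and $2-\delta\le d/2$, the distribution $M_a^2|t|^s$ is thus a non-zero, locally integrable, homogeneous function. So $\varsigma_*>0$.

Next, $F(\alpha)-\mathbb EF(\alpha)=[L_\alpha X,L_\alpha X]$, where $L_\alpha=M+\sum_\beta\xi_{\alpha,\beta}\partial^\beta$. The covariance kernel of $L_\alpha X$ is non-zero. Indeed, if $M\ne0$ its leading singularity is $M^2|t|^s$. Otherwise it is continuous and equals $\xi_\alpha^\top\Lambda_\alpha\xi_\alpha>0$ on the diagonal. A non-zero element of the second chaos has a positive fourth cumulant, so it is not Gaussian. ∎

### A.3 Proof of Proposition 3.2

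We use a standard equilibrium argument from potential theory; compare [5].

**Lemma A.6.** *Let $d=1$, and let $\phi$ be strictly increasing and strictly concave on $[0,\infty)$. There is a probability vector $\pi$ on $T$, with all entries positive, such that $\sum_{t'}\pi_{t'}\phi(|t-t'|)$ has the same value $E$ at all $t\in T$.*

*Proof.* Let $\pi$ maximize $\sum\pi_t\pi_{t'}\phi(|t-t'|)$ over probability vectors, and let $E$ be the maximum. The potential $t\mapsto\sum_{t'}\pi_{t'}\phi(|t-t'|)$ is at most $E$ on $T$, with equality on the support of $\pi$. It is strictly concave between consecutive support points, and it increases strictly as one moves away from their convex hull. So it exceeds $E$ off the support, and the support is all of $T$. ∎

(i) Let $\iota_t$ be the unit filter at $t$. For $t\in S$, we have $G(a,\iota_t)=\kappa$, because $\iota_t-e_0\in V_0$. It follows that $G(a,\iota_0)=v+\kappa$. Lemma A.6 with $\phi(x)=x^s$ gives
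$$\kappa+\pi_0v=G(a,\pi)=-E\sum_ta_t=0.$$

(ii) The unknowns $(a_t)_{t\in S}$ and $\kappa$ solve the non-singular linear system
$$\sum_{t\in T}a_t=0,\qquad -\sum_{t\in T\setminus\{t'\}}a_t|t-t'|^s=\kappa\quad(t'\in S).$$
At $s=0$ the system is still non-singular and gives $\kappa=-1/|S|$. The numerator of $\kappa$ in Cramer's rule is thus a non-zero finite sum of real exponentials in $s$. Such a sum has finitely many real zeros.

(iii) By uniqueness, $a$ is even, so its odd moments vanish. If $|\beta|=p$ is odd, then $e_\beta$ can be chosen odd, and $G(a,e_\beta)=0$.

(iv) Here $a$ is the convolution of the $(p+1)$-th backward difference with a finite prediction-error filter, namely that of the non-degenerate stationary sequence of such differences under $g$. The polynomial of a prediction-error filter has no zero on the unit circle, and $\mu$ is its value at $1$.

If $K=p+1$, then $e_p$ is the $p$-th difference on $S$, and $a=e'-e_p$ with $e'$ its translate by one. Since $G(e',e')=G(e_p,e_p)$, we get $v=-2\kappa$. ∎

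### A.4 Proof of Theorem 4.1

We say that a functional $\Xi$ has *symbol* $P$, a differential operator with constant coefficients, if for each $\varphi\in C_c^\infty((0,1)^d)$, almost surely,
$$
\Xi(X+\varphi)=\Xi(X)+2\int XP\varphi+\int\varphi P\varphi.\tag{16}
$$
Under Condition 2.2, such a $\varphi$ lies in the Cameron–Martin space, so $X+\varphi$ and $X$ have equivalent laws. By Parseval's identity, $[LX,L'X]$ has symbol $(L^*L'+L'^*L)/2$. The functional $B$ has symbol $0$. The next lemma is an instance of the stratification method [8].

**Lemma A.7.** *Assume Condition 2.2. Let $\Xi=(\Xi_0,\dots,\Xi_m)$ have symbols $P_0,\dots,P_m$, where $P_0\ne0$ and the non-zero $P_j$ are linearly independent.*

*(i) If a Borel set $\mathcal N$ meets every line parallel to the $0$-th axis in a Lebesgue null set, then $\mathbb P(\Xi\in\mathcal N)=0$.*

*(ii) If $f,f_0,\dots,f_m$ are continuous on $A$ and $f_0$ is injective, then $f+\sum_j\Xi_jf_j$ has almost surely a unique minimizer in $A$.*

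*Proof.* (i) Let $P_0,\dots,P_l$ be the non-zero symbols. Take non-zero test functions $\psi_0,\dots,\psi_l$ with disjoint supports. A non-zero operator with constant coefficients is injective on test functions, so the functions $P_j\psi_i$ are linearly independent. The matrix $(\int XP_j\psi_i)_{i,j\le l}$ thus has a non-degenerate Gaussian law, and it is almost surely invertible.

Insert $\varphi=\sum_it_i\psi_i$ in the right-hand side of (16). The coordinates $j>l$ do not depend on $t$. The others form a polynomial map of $t\in\mathbb R^{l+1}$ whose Jacobian is non-zero at $0$, hence almost everywhere. Preimages of null sets under this map are null. By Fubini's theorem, $\mathbb P(\Xi(X+\varphi)\in\mathcal N)=0$ for almost every $t$. Equivalence of the laws gives the claim.

(ii) For fixed $\Xi_1,\dots,\Xi_m$, the minimum is a concave function of $\Xi_0$, and every minimizer $\alpha$ gives a supergradient $f_0(\alpha)$. Several minimizers can thus occur for only countably many values of $\Xi_0$. Apply (i). ∎

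*Uniqueness of $\alpha^*$.* If $p=0$, then $\ell_\alpha(a)=0$ and $\xi_\alpha=-\kappa\alpha^s$. So $\Phi$ is a strictly convex quadratic function of $\alpha^s$.

In general, let $\chi=\delta$ if $\rho<\rho_2$, and $\chi=1$ otherwise. The definition of $r_\alpha$ gives
$$\xi_{\alpha,\beta}=\alpha^{p+\chi-|\beta|}\xi_{1,\beta}.$$
Here we use that $\delta=1$ if $\rho=\rho_1=\rho_2$. Let $L^{(j)}$ be the part of $L_1$ of degree $j$, and let $\Xi_m=\sum_{j+j'=m}[L^{(j)}X,L^{(j')}X]$. Up to deterministic continuous functions of $\alpha$,
$$
\Phi(\alpha)=\sum_{m\le2p+1}\alpha^{2p+2\chi-m}\,\Xi_m,\qquad F(\alpha)=\Phi(\alpha)+\Xi_{2p+2}.
$$
The symbol of $\Xi_m$ is zero or homogeneous of degree $m$, so the non-zero symbols are linearly independent.

Let $j_0$ be the least $j$ with $L^{(j)}\ne0$. Since $c_1\ne0$, we have $j_0\le p$. Then $\Xi_{2j_0}$ has a non-zero symbol and is multiplied by a positive power of $\alpha$. For $p\ge1$, Lemma A.7(ii) gives uniqueness.

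By (15), $\hat\alpha\to\alpha^*$ in probability. Expansion (4) follows from Theorem 3.1 and the continuity of $F$.

*Parts (i) and (ii).* Let $\eta=\kappa^\top\Lambda_1^{-1}\kappa>0$ and $Q(\alpha)=\int_D(\sum_j\alpha^{p-j}L^{(j)}X)^2$. Then
$$
\Phi=\alpha^{2\delta}Q-2\eta\alpha^\delta,\qquad F=\alpha^{2\delta}Q-\eta\alpha^\delta,\qquad \alpha\Phi'=2\delta F+\alpha^{2\delta+1}Q'.\tag{17}
$$
In the homogeneous case, $Q$ is a positive constant and $\tilde\alpha^\delta=\eta/Q$. This gives (i).

Otherwise $j_0<p$, and the polynomial $Q$ is almost surely non-constant, with leading coefficient $\int_D(L^{(j_0)}X)^2$. Suppose that $F(\alpha^*)=0$. By (17), $\alpha^*$ is an endpoint of $A$ or a root of $Q'$. These points form a finite set that does not depend on $Q(0)$. Given the other coefficients, the equation $Q(\alpha^*)=\eta(\alpha^*)^{-\delta}$ leaves finitely many values for $Q(0)$.

Now $Q(0)$ equals $\Xi_{2p}$ up to a constant. Its symbol is non-zero, because $\kappa^\top\xi_1=-\eta$ forces $L^{(p)}\ne0$. Lemma A.7(i) gives (ii).

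*Part (iii).* The minimizer $\alpha^*$ is a function of $(\Xi_m)_{m\le2p+1}$. Given these, at most one value of $\Xi_{2p+2}$ makes $F(\alpha^*)$ vanish. The symbol of $\Xi_{2p+2}$ is $M^*M\ne0$, so Lemma A.7(i) applies.

*Homogeneity.* If $p\le1$, then $\Lambda_1$ is block diagonal with respect to the degree, since $k$ is even. So the model is homogeneous. If $d=1$ and $p\ge2$, homogeneity would make the last basis vector an eigenvector of $\Lambda_1$. This is impossible, because $(\Lambda_1)_{p-2,p}=-(\Lambda_1)_{p-1,p-1}\ne0$. ∎

### A.5 Proof of Theorem 4.2

In all three cases, $\rho=\delta<\min(\rho_2,d)$, so (15) holds on compact intervals. The model is homogeneous, and there is a single multi-index of degree $p$. We denote the corresponding coordinates by the subscript $p$. Note that $\xi_{1,p}\ne0$.

**Step 1: localization of $\hat\alpha$.** The kriging residual filter depends on $\alpha$ and $h$ only through $\epsilon=\alpha h$. Call it $a^\epsilon$. It is well defined for small $\epsilon$, and $m_p(a^{\alpha h})=h^{\delta/2}x_{\alpha,p}$. Applying (12) with scale $1$ and step $\epsilon$ gives $m_p(a^\epsilon)=\epsilon^\delta(\xi_{1,p}+o(1))$. Hence
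$$
h^{-\delta/2}x_{\alpha,p}=\alpha^\delta(\xi_{1,p}+o(1))\qquad\text{uniformly as }\alpha h\to0.\tag{18}
$$

The matrix $\int_DJJ^\top$ is almost surely positive definite. This is clear for $p=0$. For $p=d=1$, a linear relation between $X$ and $X'$ would make the matrix $(\int X\psi_i^{(j)})_{i,j\in\{0,1\}}$ singular. That event has probability zero, as in the proof of Lemma A.7.

Let $\mathcal S_n$ be the set of admissible $\alpha$ with $\Delta_n(\alpha)\le\Delta_n(\tilde\alpha)$. It contains $\hat\alpha$ with probability tending to one. By (15) and (17), $h^{-\delta}\Delta_n(\tilde\alpha)\to-\eta^2/Q<0$.

By (11), $h^{-\delta}\Delta_n(\alpha)$ is a quadratic function of $h^{-\delta/2}z_\alpha$, with coefficients that do not depend on $\alpha$. These coefficients converge by (14) and (15), and the limiting quadratic part is positive definite. It follows that
$$
\sup_{\mathcal S_n}|z_\alpha|=O_{\mathbb P}(h^{\delta/2}),\qquad \sup_{\mathcal S_n}2\kappa h^{-\delta/2}x_{\alpha,p}\le-\eta^2/Q+o_{\mathbb P}(1).\tag{19}
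$$
Since $\overline\alpha_nh\to0$, (18) and (19) show that $\sup\mathcal S_n$ and $1/\inf\mathcal S_n$ are $O_{\mathbb P}(1)$. Then (15) gives $\hat\alpha\to\tilde\alpha$.

We may therefore work on the event that $\hat\alpha$ lies in a fixed compact interval and is a critical point of $\Delta_n$. For a fixed $A$, Theorem 4.1 gives the same reduction on the event that $\tilde\alpha$ is interior to $A$.

**Step 2: the cancellation identity.** All quantities are now evaluated at $\alpha=\hat\alpha$. A dot denotes the derivative in $\alpha$, and coefficients are held fixed inside expectations. Consider the bilinear form
$$
\mathcal D(H,H')=\overline{HH'}-\mathbb E_\alpha[HH']=\{HH'\}+(\mathbb E_{\alpha_0}-\mathbb E_\alpha)[HH'].
$$
The score equation is $\overline{\varepsilon\dot\varepsilon}=0$. Also $\mathbb E_\alpha[\varepsilon\dot\varepsilon]=0$, because $\dot\varepsilon=\dot z^\top R$ is a combination of the neighbors. Therefore
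$$
v_\alpha\mathcal E_n(\alpha)=\mathcal D(\varepsilon,\varepsilon)=\mathcal D(\varepsilon,\varepsilon^\sharp),\qquad \varepsilon^\sharp=\varepsilon-\frac{x_p}{\dot x_p}\,\dot\varepsilon.\tag{20}
$$
By construction, $\varepsilon^\sharp$ has no component along $J^h_p$. Since (12) holds in $C^1$, we have $x_p/\dot x_p=\alpha/\delta+o(1)$ and $\dot z=O(h^{\delta/2})$. For $p=0$, this gives
$$
\varepsilon=U(b)+x_pJ^h_p,\qquad\varepsilon^\sharp=U(b^\sharp),\qquad b,b^\sharp\in V,\quad b,b^\sharp\to a.\tag{21}
$$

For $p=d=1$, both $\varepsilon$ and $\varepsilon^\sharp$ also contain a multiple of $J_0^h$. The normal equation $\mathbb E_\alpha[\varepsilon J_0^h]=0$ reads
$$
x_0\,\mathbb E_\alpha[(J_0^h)^2]=-\mathbb E_\alpha[U(b)J_0^h]-x_1\mathbb E_\alpha[J_1^hJ_0^h].
$$
By (8), (9) and $\Lambda_{\alpha,01}=0$, it gives $x_0=O(h^{1-\delta/2})$ in $C^1$. As $\delta<1$, the terms in $J_0^h$ contribute $o_{\mathbb P}(h^{1/2})$ to (20). We discard them and use (21) in this case too.

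**Step 3: the remaining terms.** In cases (a) and (c), let $\lambda=1-\delta/2$. In case (b), choose $e_0$ even. The kriging filter is even for every $\alpha$, so $b$ and $b^\sharp$ lie in the space of even filters in $V$. These have order $2$, and we let $\lambda=2-\delta/2$.

Expand $b-a$ and $b^\sharp-a$ in a fixed basis of $V$, or of its even part in case (b). The terms in $G$ in (7) and (8) do not depend on $\alpha$, and $\ell_{\alpha,p}=0$. Lemmas A.1 and A.2 therefore give
$$
\mathcal D(U(b),U(b^\sharp))=Z_n+o_{\mathbb P}(\tau(2\lambda))+O(h^{\min(2\lambda,2)}),
$$
$$
x_p\mathcal D(J^h_p,U(b^\sharp))=x_p\{uJ_p^h\}+o_{\mathbb P}(h^{\delta/2}\tau(\lambda))+O(h^2),
$$
where $x_p\{uJ_p^h\}=O_{\mathbb P}(h^{\delta/2}\tau(\lambda))$.

In case (a), $\lambda>1/2$, so $\tau(\lambda)=\tau(2\lambda)=h^{1/2}$. The sum of the two lines is $Z_n+o_{\mathbb P}(h^{1/2})$.

In case (b), $\tau(2\lambda)=h^{d/2}$ and
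$$h^{\delta/2}\tau(\lambda)\le C\big(h^2+h^{(d+\delta)/2}\big)\sqrt{\log n}=o(h^{d/2}).$$
The sum is $Z_n+o_{\mathbb P}(h^{d/2})$. In both cases, (5) follows from Lemma A.3.

In case (c), $h^{\delta/2}\tau(\lambda)=h$ and $h^{2\lambda}=o(h)$. Moreover, $\tau(2\lambda)$ equals $h$ for $d=2$ and is $o(h)$ for $d\ge3$. Lemma A.5 gives $x_0\{uJ_0^h\}=-h\kappa\hat\alpha^sB/2+o_{\mathbb P}(h)$. Since $\hat\alpha^s\to1/\int_DX^2$, we obtain (6). ∎

### A.6 Proof of Corollary 4.3

For $0<\nu<1/2$, the function $t^\nu K_\nu(t)$ is a positive multiple of $\int_1^\infty e^{-tx}(x^2-1)^{-\nu-1/2}dx$. Hence Lemma A.6 applies to $\phi=1-k(\epsilon\,\cdot)$ for every $\epsilon>0$.

Under the correlation $k(\epsilon\,\cdot)$, consider the covariance between the kriging residual and the $\pi$-weighted average of the field on $T$. It equals $(1-E)\sum_ta^\epsilon_t$. It also equals $\pi_0$ times the kriging variance, which is positive. So the continuous function $\epsilon\mapsto m_0(a^\epsilon)$ has no zero on $(0,\infty)$. It tends to $1$ at infinity, and is thus bounded away from zero on each interval $[\epsilon_0,\infty)$.

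The proof of (19) used no bound on $\alpha$, and (19) implies that $\sup_{\mathcal S_n}|m_0(a^{\alpha h})|\to0$ in probability. Therefore $h\sup\mathcal S_n\to0$ in probability, and (18) applies on $\mathcal S_n$. With probability tending to one, $\mathcal S_n$ is then compact, so the CLE exists. The rest of Section A.5 is unchanged. ∎

### A.7 Proof of Proposition 4.4

Here $p=0$, $\ell_\alpha=0$ and $W_\alpha=\alpha^{2-s}W_1$. By Lemma A.1, the off-diagonal block of $\mathbb E_\alpha[RR^\top]$ is $O(h^{s/2})$. Since $h^s=o(h^{2-s})$, the normal equations give, uniformly on $A$,
$$
x_\alpha=-h^{s/2}(\kappa\alpha^s+o(1)),\qquad \sum_lz^U_{\alpha,l}w_l=h^{2-s}(\alpha^{2-s}w+o(1)).
$$
By Lemmas A.1, A.2, A.4 and A.5, for $b\in V_0$,
$$
\overline{uU(b)}=h^{2-s}\big(-\alpha_0^{2-s}G(w,b)+[M_aX,M_bX]+o_{\mathbb P}(1)\big),
$$
$$
\overline{uJ_0^h}=h^{1-s/2}(B/2+o_{\mathbb P}(1)),\qquad \overline{U(b)J_0^h}=O_{\mathbb P}(h^{1-s/2}).
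$$
Inserting these and (14) in (11) yields, uniformly on $A$,
$$
\Delta_n=h\Psi_1+h^{4-2s}\Psi_2+o_{\mathbb P}(h+h^{4-2s}).
$$
If $|S|=1$, then $V_0=\{0\}$ and all terms of order $h^{4-2s}$ are absent, including in the remainder. In every case, a positive multiple of $\Delta_n$ converges uniformly to $\Psi$ in probability. It remains to prove that the minimizer is unique.

Suppose that $\Psi=\Psi_1$. Let $\varpi$ be the non-zero signed measure on $\partial D$ with density $\mu\cdot\mathbf n$, and let $f>0$ be the spectral density of $X$. Then $\operatorname{Var}B=2\int|\hat\varpi|^2\,(f*f)>0$. A non-zero element of the second chaos has no atom, so $B\ne0$ almost surely, and $\Psi_1$ is strictly monotone.

If $\Psi=\Psi_2$, then $\Psi$ is strictly convex in $\alpha^{2-s}$.

If $\Psi=\Psi_1+\Psi_2$, apply Lemma A.7(ii) with $\Xi_0=[M_aX,M_wX]$ and $\Xi_1=B$. The symbol $-M_aM_w$ of $\Xi_0$ is non-zero, because $W_1(a,w)=-G(w,w)\ne0$.

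Thus $\hat\alpha\to\alpha^*$ in probability, and (4) follows from Theorem 3.1(iv). ∎
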